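# Limits of Self-Directed Node Classification on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sokolov et al. (2025) showed that a self-directed learner can classify the $n$ nodes of a graph with two convex clusters with $O(h^4\ln n)$ mistakes, where $h$ is the Hadwiger number. For $k$ clusters they obtained $O(2^kh^{4k}\ln n)$. We ask when the logarithm is needed. We construct planar chordal graphs of bounded degree, with edge lengths arbitrarily close to $1$, on which two convex clusters force $\Omega(\ln n)$ mistakes, even for randomized learners. The lengths do nothing except break ties between shortest paths. For $k\le\sqrt n$ clusters on planar graphs with edge lengths, the optimal bound is $\Theta(k\ln n)$. When all lengths equal $1$, no such example exists for any $k$: we give an algorithm, polynomial for fixed $k$, that makes $O(k^6h\sqrt{\ln h})$ mistakes regardless of $n$. A lower bound of $\Omega(kh\min\{k,h\sqrt{\ln h}\})$ shows that for fixed $k$ this is optimal up to the factor $\sqrt{\ln h}$.

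## 1 Introduction

In self-directed node classification, a learner is given a graph $G=(V,E)$ whose $n$ nodes carry hidden labels from $[k]=\{1,\dots,k\}$. It visits the nodes in an order that it chooses adaptively, guesses each label, and is then told the truth. Only wrong guesses are charged.

Sokolov et al. (2025) introduced this problem for clusters that are convex, that is, closed under shortest paths. Their algorithm GOOD4 makes $O(h^4\ln n)$ mistakes on two clusters, where $h$ is the order of the largest clique minor of $G$. Its multiclass version makes $O(2^kh^{4k}\ln n)$ mistakes, and they ask whether this can be improved. For fixed $h$ and $k$, none of their lower bounds grows with $n$. It was therefore unknown whether the logarithm is necessary, even on planar graphs.

We show that the answer depends on ties between shortest paths. GOOD4 uses the graph only to learn which shortest paths meet, so its guarantee extends, up to constants, to graphs with edge lengths. There the logarithm is necessary, even if the lengths merely select one shortest path of the unweighted graph for each pair of nodes. In the unweighted model of Sokolov et al., where a cluster contains *all* shortest paths between its nodes, the logarithm can be removed for every $k$.

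**Main contributions.**

1. We construct planar chordal graphs with $h=4$ and lengths in $[1,1+\varepsilon]$ on which two convex clusters force $\frac12\log_2 n-O(1)$ mistakes (Theorem 1). With general lengths, bipartite series-parallel graphs suffice (Proposition 5).
2. We prove lower bounds for $k$ clusters (Theorem 6). With lengths, they are optimal up to a constant for fixed $h\ge4$ and $k\le\sqrt n$. Without lengths, they are optimal up to a factor $O(\ln n)$ for all $h\ge3$ and $k$ (Proposition 7).
3. For unweighted graphs we give an algorithm with $O(k^6h\sqrt{\ln h})$ mistakes (Theorem 8). This removes both the logarithm and the exponential dependence on $k$ from the earlier mistake bound. The optimal power of $k$ remains open.

**Related work.** Self-directed learning is due to Goldman and Sloan (1994), and Devulapalli and Hanneke (2024) characterized its multiclass complexity. Ben-David, Eiron and Kushilevitz (1995) and Ben-David and Eiron (1998) gave abstract classes of constant VC dimension and unbounded self-directed complexity. The new point of Theorem 1 is that halfspaces of very simple graphs behave in this way. Thiessen and Gärtner (2021) studied active learning of halfspaces in weighted graphs. The link between convexity and clique minors goes back to Duchet and Meyniel (1983).

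Our algorithm compares distances to the two ends of an edge, an idea of Djoković (1973). This idea was used to list convex partitions of bipartite and plane graphs (Grippo et al., 2015; Glantz and Meyerhenke, 2013). Pairwise constraints on the undecided nodes appear in the halfspace separation algorithms of Bressan et al. (2025) and Nair (2026). The former concerns induced paths and the latter special graph classes. We know of no earlier self-directed bound for geodesically convex clusters on all minor-free graphs that is independent of $n$.

## 2 Preliminaries

Graphs are simple and connected, with $n\ge k\ge2$ nodes. Every edge has a positive length, and $G$ is *unweighted* if all lengths are $1$. A labeling $y:V\to[k]$ has the clusters $C_c=y^{-1}(c)$, some of which may be empty. In each of $n$ trials, the learner selects a new node $v$, predicts a label, and observes $y(v)$. From then on we call $v$ *labeled*. The learner knows $G$, the lengths and $k$. For a randomized learner, $y$ is fixed in advance and we count expected mistakes.

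**Graph convexity.** A *geodesic* is a path of minimum length between its ends. We write $d(u,v)$ for this length and $I(u,v)$ for the union of all $u$–$v$ geodesics. A set $C$ is *convex* if $I(u,v)\subseteq C$ for all $u,v\in C$, and $\operatorname{conv}(A)$ is the smallest convex set containing $A$. A labeling is convex if all its clusters are. As in Sokolov et al., four distinct nodes form a *good quadruple* if they can be named $a,b,a',b'$ so that $I(a,b)\cap I(a',b')\neq\emptyset$.

**Hadwiger number and density.** The Hadwiger number $h=h(G)$ is the largest $t$ such that $K_t$ is a minor of $G$. Let $\rho(G)$ be the maximum of $|E(H)|/|V(H)|$ over all minors $H$ of $G$. Let $\kappa(h,k)$ be the maximum number of edges in a $k$-node graph of Hadwiger number at most $h$. By Kostochka (1984), Thomason (1984) and Bollobás et al. (1980),
$$\rho(G)=O\big(h\sqrt{\ln h}\big),\qquad \kappa(h,k)=\Theta\big(k\min\{k,h\sqrt{\ln h}\}\big)\quad(h\ge2).$$
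We also use two standard facts. If two graphs are glued along an edge, the Hadwiger number of the result is the larger of the two. Such a gluing preserves planarity, chordality and bipartiteness.

## 3 Lower bounds for convex labelings

Our main example has two clusters, which we call $0$ and $1$ in this construction. All proofs are given in the appendices.

**Theorem 1 (Mistake lower bound).** *Let $n\ge8$ and $0<\varepsilon\le\frac12$. There is a planar chordal graph on $n$ nodes, with maximum degree at most $7$, Hadwiger number $4$ and lengths in $[1,1+\varepsilon]$, that has the following properties.*

1. *Geodesics are unique, and each is a shortest path of the underlying unweighted graph.*
2. *Every deterministic learner makes at least $\frac12(\log_2n-3)$ mistakes on some convex bipartition.*
3. *Every randomized learner makes at least $\frac18(\log_2n-3)$ expected mistakes on some convex bipartition.*

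By property 1, the theorem also applies to unweighted graphs whose clusters are only required to contain one prescribed shortest path for each pair of their nodes.

Let $T_D$ be the binary tree on the $0/1$-words of length at most $D$. Write $\alpha\wedge\beta$ for the longest common prefix of two words, and put $\lambda(\alpha)=|\alpha|\bmod 2$.

The graph $G_D$ has two nodes $(\alpha,0)$ and $(\alpha,1)$ for each word $\alpha$. They are joined by a *rung* of length $1$. We call the second coordinate the *side* of a node. If $\beta$ is a child of $\alpha$ and $|\alpha|=t$, then for all $s,s'\in\{0,1\}$ we join $(\alpha,s)$ to $(\beta,s')$ by an edge of length
$$1+\varepsilon_t\big(\mathbf 1[s\ne s']+2\cdot\mathbf 1[s\ne\lambda(\alpha)]\big),\qquad \varepsilon_t=\varepsilon\,4^{-t-1}.$$
Thus a path should change sides as deep in the tree as possible, and should turn around at $\alpha$ on side $\lambda(\alpha)$.

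**Lemma 2.** *Let $\alpha\ne\beta$ and $\gamma=\alpha\wedge\beta$. Every inner node of a geodesic from $(\alpha,s)$ to $(\beta,s')$ has the form $(\delta,\sigma)$, where $\delta$ is on the tree path from $\alpha$ to $\beta$ and*
$$\sigma=\begin{cases}s&\text{if }\gamma=\alpha,\\ s'&\text{if }\gamma=\beta,\\ \lambda(\gamma)&\text{otherwise.}\end{cases}$$

Each leaf $f\in\{0,1\}^D$ defines a labeling
$$y_f(\alpha,s)=\begin{cases}s&\text{if $\alpha$ is a prefix of $f$},\\ \lambda(\alpha\wedge f)&\text{otherwise.}\end{cases}$$
The two clusters run side by side from the root to $f$. The subtrees hanging off this path are given to them alternately.

**Lemma 3.** *Every $y_f$ is convex.*

**Lemma 4.** *On the class $\{y_f\}$, every deterministic learner makes at least $D/2$ mistakes for some $f$. For uniformly random $f$, every learner makes at least $D/8$ expected mistakes.*

The alternation drives Lemma 4. If all unexplored subtrees had the same default label, the learner could test them one after another at no cost. Here the label of a deep node depends on the parity of the level at which $f$ leaves its branch. The adversary can choose this parity while giving up only two levels.

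### 3.1 Series-parallel graphs

On a tree with any lengths, a traversal learns a convex bipartition with at most two mistakes. The next value of the Hadwiger number already forces the logarithm.

**Proposition 5.** *Statements 2 and 3 of Theorem 1 also hold for a bipartite graph with edge lengths that has treewidth $2$, Hadwiger number $3$ and maximum degree at most $4$.*

### 3.2 More than two clusters

We can place an independent two-cluster problem between every pair of adjacent clusters.

**Theorem 6.** *Let $F$ be a connected graph on $[k]$ with $m$ edges.*

*(a) For $h\ge\max\{3,h(F)\}$ and $n\ge hm$, there is an unweighted $n$-node graph of Hadwiger number $h$ on which convex $k$-labelings force $(h-2)m$ mistakes.*

*(b) For $n\ge8m$ and $0<\varepsilon\le\frac12$, there is an $n$-node graph with lengths in $[1,1+\varepsilon]$ and Hadwiger number $\max\{4,h(F)\}$ on which convex $k$-labelings force $\frac m2(\log_2(n/m)-3)$ mistakes. It is planar if $F$ is.*

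*These bounds are for deterministic learners. A quarter of each holds for randomized learners.*

With $m=\kappa(h,k)$, part (a) gives $\Omega(kh\min\{k,h\sqrt{\ln h}\})$ mistakes. Both parts are nearly matched by the (inefficient) HALVING algorithm of Littlestone (1988).

**Proposition 7.** *For arbitrary lengths, HALVING makes $O(h\,\kappa(h,k)\ln n)$ mistakes on every convex $k$-labeling.*

Hence, for fixed $h\ge4$ and $k\le\sqrt n$, the optimal worst-case bound with lengths is $\Theta(k\ln n)$.

## 4 Learning convex labelings of unweighted graphs

We now show that the perturbation in Theorem 1 is indispensable, however many clusters there are. In this section all lengths are $1$.

**Theorem 8 (Mistake upper bound).** *There is a deterministic learner that runs in time $n^{O(k)}$ and makes*
$$O\big(k^4\rho\,\min\{k,\rho\}^2\big)\le O\big(k^6h\sqrt{\ln h}\big)$$
*mistakes on every convex $k$-labeling of an unweighted graph $G$, where $\rho=\rho(G)$. It does not need to know $\rho$ or $h$.*

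Let $K_c$ be the current set of labeled nodes with label $c$. The label $c$ is *seen* if $K_c\neq\emptyset$, and $r_c$ is then the first node that entered $K_c$. For an edge $uv$, put
$$W(v,u)=\{x: d(x,v)<d(x,u)\}.$$
If $y(u)=c\ne y(v)$, then $W(v,u)$ avoids $C_c$, because $v\in I(x,u)$ for every $x\in W(v,u)$. The following set is therefore disjoint from $C_c$:
$$X_c=\bigcup_{j\ne c}\operatorname{conv}(K_j)\ \cup\bigcup_{\substack{uv\in E,\ u\in K_c,\\ v\in K_j,\ j\ne c}}W(v,u).$$

Call a set $A$ *$c$-admissible* if $\operatorname{conv}(K_c\cup A)\cap X_c=\emptyset$. Two nodes *$c$-conflict* if together they are not $c$-admissible. Every subset of $C_c$ is $c$-admissible. Since $K_c$ and $X_c$ only grow, a set that stops being $c$-admissible never becomes so again.

**Algorithm TOKENWALK.** The algorithm has an integer parameter $\theta\ge1$ and fixes an order of $V$. Nodes collect tokens, and initially hold none. The following *phase* is repeated while unlabeled nodes remain.

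**Step 1: label one node.** Select the first unlabeled node and predict arbitrarily.

**Step 2: guess labels.** For a prefix $P$ of the list of unlabeled nodes, consider the following linear system in variables $p(x,c)\ge0$, where $x\in P$ and $c$ is seen.

- $\sum_c p(x,c)=1$ for every $x\in P$.
- $p(x,c)=0$ if $\{x\}$ is not $c$-admissible.
- $\sum_{x\in Q}p(x,c)\le1$ for every set $Q\subseteq P$ of $k+1$ pairwise $c$-conflicting nodes.

Take the longest prefix $P$ for which the system has a solution, and fix one. Let $g(x)$ be a label maximizing $p(x,\cdot)$.

**Step 3: walk.** Consider each $z\in P$ in turn, and put $c=g(z)$. Skip $z$ if it is labeled by now, if it has received a token in this phase, or if $\{z\}$ is no longer $c$-admissible. Otherwise follow a geodesic from $r_c$ to $z$ and predict $c$ at each unlabeled node, stopping at the first mistake. If this mistake reveals the label $j$, we say that it has *target* $z$ and *type* $(c,j)$.

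- If $z$ holds $\theta$ tokens of type $(c,j)$, the mistake is *covered*, and nothing more is done.
- Otherwise it is *fresh*. Give one token of type $(c,j)$ to every $w\in P$ with $g(w)=c$ that has received no token in this phase, holds fewer than $\theta$ tokens of this type, and for which $\{w,z\}$ was $c$-admissible at Step 2.

**Correctness.** The clique inequalities of Step 2 ensure that a few fresh mistakes suffice for every node of $P$ to make progress. A node can make progress only boundedly often, so there are few phases. Each covered mistake produces a vertex of degree at least $\theta$ in a minor of $G$, so for large $\theta$ such mistakes are rare.

More precisely, let $q=\min\{k^2,2\rho k\}$. Contracting the clusters shows that at most $q$ ordered pairs of clusters are adjacent. The following lemmas hold even if some nodes are already labeled when the algorithm starts.

**Lemma 9.** *Each phase contains at most $kq$ fresh mistakes.*

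**Lemma 10.** *There are at most $k(q\theta+k+1)$ phases.*

**Lemma 11.** *If $\theta\ge4\rho$, the number of covered mistakes never exceeds the number of fresh ones.*

Theorem 8 follows by doubling $\theta$ whenever the conclusion of Lemma 11 fails.

### 4.1 Bounds for specific graph families

*Bounded treewidth and chordal graphs.* Unweighted graphs of treewidth at most $w$ have $\rho\le w$. For fixed $k$, the optimal worst-case bound is therefore $\Theta(w)$, with the lower bound coming from a clique. On chordal graphs with clique number $\omega$, this replaces the earlier two-cluster bound $O(\omega^4\ln n)$ by $O(\omega)$. With lengths, treewidth $2$ already forces $\Omega(\ln n)$ mistakes.

*Planar graphs.* Here $\rho<3$, so $O(k^4)$ mistakes suffice on unweighted graphs. With lengths arbitrarily close to $1$, the optimal bound for $k\le\sqrt n$ is $\Theta(k\ln n)$.

*Bipartite graphs.* Sokolov et al. learn convex bipartitions of unweighted bipartite graphs with two mistakes. By Proposition 5, no constant bound survives the introduction of lengths.

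## 5 Discussion

**Comparison with other learning models.** HALVING works in any order of the nodes. On the graphs of Theorem 1, choosing the order thus saves only a constant factor over ordinary online learning. On unweighted graphs the saving is unbounded, since an adversarial order forces $\Omega(\ln n)$ mistakes even on a path.

**The clique number.** Sokolov et al. suggest that $\omega+1$ mistakes might suffice for two clusters. Theorem 1 and Proposition 5 rule out every bound in terms of $\omega$ alone once lengths are allowed. They do not bear on the suggestion for unweighted graphs.

**Open problems.** For unweighted graphs, $k\le h$ and large $n$, our bounds are $\Omega(k^2h)$ and $O(k^6h\sqrt{\ln h})$. Is the lower bound the truth? For graphs with lengths, is our example the only obstruction? That is, does a constant number of mistakes suffice for two clusters on every minor-closed class that excludes the Cartesian product of some tree with an edge? The case of bounded integer lengths is also open.

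## Appendix A. Proofs of the lower bounds

### A.1 Two clusters

**Proof of Lemma 2.** Suppose the tree path from $\alpha$ to $\beta$ has $L$ edges. Call a path between the two given nodes *direct* if it uses exactly one node for each word on the tree path and no other nodes. A direct path has $L$ edges, at most two on each level. Its length is therefore less than
$$L+2\sum_{t\ge0}3\varepsilon_t=L+2\varepsilon\le L+1.$$
Every other path has at least $L+1$ edges. So every geodesic is direct.

Suppose $\gamma\notin\{\alpha,\beta\}$ and the geodesic passes $\gamma$ on the side other than $\lambda(\gamma)$. Switching the side of this node shortens each of its two path edges by at least $2\varepsilon_{|\gamma|}-\varepsilon_{|\gamma|}>0$, which is impossible. Hence in all three cases the node at $\gamma$ has side $\sigma$.

Now take any other inner node, at depth $t+1$ say. Suppose its side differs from that of its neighbor on the geodesic at depth $t$. Switching its side shortens the upper edge by $\varepsilon_t$ and lengthens the lower edge by at most $3\varepsilon_{t+1}<\varepsilon_t$. This is again impossible, so all inner nodes have side $\sigma$. ∎

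**Proof of Lemma 3.** If $\delta$ is not a prefix of $f$, then all nodes whose word extends $\delta$ (including $\delta$ itself) have the same label $\lambda(\delta\wedge f)$.

Let $(\alpha,s)$ and $(\beta,s')$ be distinct nodes with label $c$. If $\alpha=\beta$, the rung is the only geodesic between them. Otherwise let $\gamma$ and $\sigma$ be as in Lemma 2. If $\gamma$ is not a prefix of $f$, we are done by the first remark.

So let $\gamma$ be a prefix of $f$. We claim that $\sigma=c$. If $\gamma\in\{\alpha,\beta\}$, the end at $\gamma$ has side $\sigma$, and its label equals its side. Otherwise $\alpha$ and $\beta$ lie below different children of $\gamma$. One of these children is not a prefix of $f$, so $c=\lambda(\gamma)=\sigma$.

Consider an inner node $(\delta,c)$ of the geodesic. If $\delta$ is a prefix of $f$, its label is $c$. If not, it has the same label as an end whose word extends $\delta$, and this label is $c$. ∎

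**Proof of Lemma 4.** The adversary maintains a word $\nu$, initially empty, such that every $f$ extending $\nu$ is consistent with the labels given so far. Call a node *open* if these $y_f$ do not all agree on it. Different leaves give different labelings. Hence $|\nu|=D$ once all nodes are labeled.

If the selected node is not open, the adversary gives its label and keeps $\nu$. If $(\alpha,s)$ is open, then $\alpha$ properly extends $\nu$, and there are two cases.

- If $|\alpha|=|\nu|+1$, each child of $\nu$ determines the label, and the two children give different labels.
- If $|\alpha|\ge|\nu|+2$, extending $\nu$ by one symbol that disagrees with $\alpha$ fixes the label to $\lambda(\nu)$. Extending it by one symbol that agrees and one that disagrees fixes the label to $1-\lambda(\nu)$.

In both cases the adversary can contradict the prediction while adding at most two symbols to $\nu$. This forces at least $D/2$ mistakes.

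Now let $f$ be uniformly random. After each prediction at an open node $(\alpha,s)$, reveal further symbols of $f$ until one disagrees with $\alpha$ or $\alpha$ is reached. Let $\nu$ be the revealed prefix. It determines all labels observed so far, and conditionally on the past, $f$ is uniform among its extensions.

By the two cases above, each label of an open node has conditional probability at least $\frac14$. So the prediction is wrong with probability at least $\frac14$, while the expected number of newly revealed symbols is at most $2$. In every trial, the mistake probability is thus at least $\frac18$ of the expected growth of $|\nu|$. The total growth is $D$. ∎

**Proof of Theorem 1.** The graph $G_D$ has $2^{D+2}-2$ nodes and maximum degree at most $7$. It arises by repeatedly gluing copies of $K_4$ along edges, so it is planar and chordal with Hadwiger number $4$. Take $D=\lfloor\log_2n\rfloor-2$. To reach $n$ nodes, attach a path of unit edges to a root node and give the path the label of that node. Property 1 follows from Lemma 2 and its proof. Properties 2 and 3 follow from Lemmas 3 and 4. ∎

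**Proof of Proposition 5.** Delete from $G_D$ all edges that change sides, except the rungs. The result is the Cartesian product of $T_D$ with an edge. It consists of $4$-cycles glued along edges, so it has the stated graph properties. For $|\alpha|=t$, give the rung at $\alpha$ length $3^{-t}$. For each child $\beta$ of $\alpha$, give the edge from $(\alpha,s)$ to $(\beta,s)$ length $1+\frac12 3^{-t}\,\mathbf 1[s\ne\lambda(\alpha)]$. It suffices to check the conclusion of Lemma 2, since the remaining proofs are unchanged.

A rung has length at most $1$, and any other path between its ends has length at least $2$. So a geodesic that visits both ends of a rung uses that rung. It follows that a geodesic stays over the tree path and crosses each of its edges once.

Suppose a geodesic uses the rung at a word $\delta$ of depth $t$, and a child $\delta'$ of $\delta$ is on the tree path. Then it contains a segment $(\delta',s),(\delta,s),(\delta,1-s)$. Replacing the middle node by $(\delta',1-s)$ changes the length by at most
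$$3^{-t-1}+\tfrac12 3^{-t}-3^{-t}<0.$$
So rungs occur only at ends of the tree path other than $\gamma$, and the rest of the geodesic lies on a single side. If $\gamma$ is an end of the tree path, this side is $\sigma$.

Otherwise, put $t=|\gamma|$ and suppose that this side is not $\lambda(\gamma)$. Passing $\gamma$ on side $\lambda(\gamma)$, by way of the rungs at its two children, changes the length by $2\cdot3^{-t-1}-3^{-t}<0$. This is impossible. ∎

### A.2 Many clusters

**Proof of Theorem 6.** Give the edges of $F$ length $1$, and glue a *gadget* onto each edge $ij$.

- In (a), the gadget is an unweighted $K_h$ containing $ij$. Its other $h-2$ nodes are labeled arbitrarily from $\{i,j\}$.
- In (b), the gadget is $G_D$ with $D=\lfloor\log_2(n/m)\rfloor-2$. Its root rung is identified with $ij$. It is labeled by an arbitrary $y_f$, with $0,1$ renamed $i,j$.

In both cases node $i$ of $F$ has label $i$. Since $k\le2m$, there are at most $n$ nodes, and we pad with a pendant path as before. The claims on planarity and the Hadwiger number follow from the facts on gluing.

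We check convexity. Each gadget is convex in the whole graph, because a detour from $i$ to $j$ outside it has length at least $2$. So geodesics between equally labeled nodes of one gadget keep their label.

Every node $x\notin\{i,j\}$ of the gadget on $ij$ satisfies $|d(x,i)-d(x,j)|<\frac12$. In (a) the difference is $0$. In (b), switching the last node of a direct path changes its length by at most $3\varepsilon_0<\frac12$.

Now let $x$ and $x'$ have label $i$ and lie in gadgets on different edges $ij$ and $il$. A path from $x$ to $x'$ that avoids $i$ passes through $j$ and $l$. Its length is at least
$$d(x,j)+1+d(l,x')>d(x,i)+d(i,x').$$
So every geodesic from $x$ to $x'$ passes through $i$. It splits into two geodesics inside the gadgets, and both have label $i$ throughout.

The gadgets are labeled independently, so the adversary can play on each one separately. In (a) it forces a mistake at each of the $(h-2)m$ free nodes, or half as many in expectation with random labels. In (b) it uses the strategies of Lemma 4 on each of the $m$ gadgets. ∎

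## Appendix B. The upper bound for arbitrary lengths

The first lemma is a form of the Radon bound of Duchet and Meyniel (1983). It is the only structural fact about $G$ that the analysis of GOOD4 needs.

**Lemma 12.** *For arbitrary lengths, any $2h$ nodes contain a good quadruple.*

Sokolov et al. state this for $\max\{h+1,4\}$ nodes, which is slightly too few. To see this, join $a,b,c$ to one new node by edges and to another new node $d$ by paths of two edges. Then $h=3$, but $\{a,b,c,d\}$ is not good. The correction affects only constants in their two-cluster bound.

**Proof.** Perturb the lengths slightly, so that geodesics become unique and remain geodesics for the original lengths. Split the $2h$ nodes into sets $A$ and $B$ of size $h$, and let $P_{ab}$ be the geodesic from $a\in A$ to $b\in B$. Suppose there is no good quadruple. Then $P_{ab}\cap P_{a'b'}=\emptyset$ whenever $a\ne a'$ and $b\ne b'$.

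By uniqueness, the nodes that $P_{ab}$ shares with paths $P_{a'b}$, $a'\ne a$, form a final segment $R_{ab}$ containing $b$. A node of $R_{ab}$ lies on no $P_{a''b'}$ with $b'\ne b$, because $a''$ differs from $a$ or from $a'$. In particular $a\notin R_{ab}$.

It follows that the sets $\bigcup_b(P_{ab}\setminus R_{ab})$ for $a\in A$ and $\bigcup_aR_{ab}$ for $b\in B$ are connected and pairwise disjoint. They form a $K_{h,h}$ minor. Contracting $h-1$ disjoint edges of $K_{h,h}$ gives $K_{h+1}$, a contradiction. ∎

**Proof of Proposition 7.** Say that $S\subseteq V$ is *shattered* if each $x\in S$ can be assigned two distinct labels such that every choice of one label per node extends to a convex labeling. If all shattered sets have size at most $N$, there are at most $(nk^2)^N$ convex labelings (Natarajan, 1989). HALVING predicts by plurality among the consistent labelings, so it makes at most $N\log_2(nk^2)$ mistakes. It remains to show that $N=O(h\,\kappa(h,k))$.

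Let $S$ be shattered, and let $F$ be the graph on $[k]$ whose edges are the pairs of labels that occur. By Lemma 12, each pair is assigned to fewer than $2h$ nodes. For each edge $e$ of $F$, choose a node $x_e$ with this pair.

Take a rooted spanning tree in each component of $F$. For each non-root $i$, let $w_i=x_e$, where $e$ is the edge from $i$ to its parent. Delete the roots and the tree edges to obtain $F'$. This removes at most $2k$ edges.

For an edge $e$ of $F'$ and an end $i$ of $e$, let $P_{e,i}$ be a geodesic from $w_i$ to $x_e$. If $e\ne e'$ and $i\ne j$, then $P_{e,i}$ and $P_{e',j}$ are disjoint. Indeed, some convex labeling gives label $i$ to $w_i,x_e$ and label $j$ to $w_j,x_{e'}$. In the same way, $w_j\notin P_{e,i}$ for $j\ne i$.

For each edge $e=ij$ of $F'$ with $i<j$, cut $P_{e,j}$ just before its first node on $P_{e,i}$. For each $i$, take $w_i$ together with the resulting paths that start there. These sets are connected and disjoint, and they show that $F'$ is a minor of $G$. Hence $|S|\le2h(\kappa(h,k)+2k)$. The claim follows because $\kappa(h,k)\ge k-1$. ∎

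## Appendix C. Analysis of TOKENWALK

A walk to $z$ stays in $\operatorname{conv}(K_c\cup\{z\})$, which avoids $X_c$ when the walk begins. So every previously labeled node on it has label $c$. If the walk ends with a mistake at $v$, the node $u$ before $v$ is therefore in $K_c$. We call $uv$ the *edge* of the mistake. In particular, the type of a mistake is a pair of adjacent clusters, so at most $q$ types occur.

**Proof of Lemma 9.** Consider the fresh mistakes of one type $(c,j)$ in one phase. At the start of its walk, the target of such a mistake holds fewer than $\theta$ tokens of this type and has received no token in this phase. So it did not qualify for a token from any earlier one of these mistakes. The only possible reason is that it $c$-conflicted with their targets at Step 2.

The targets are thus pairwise $c$-conflicting at Step 2. Each has $p(z,c)\ge1/k$, so the third constraint allows at most $k$ of them. Summing over the types gives $kq$. ∎

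**Proof of Lemma 10.** In every phase, at least one of the following happens to each $z\in P$:

- it becomes labeled;
- it receives a token;
- $\{z\}$ ceases to be $g(z)$-admissible.

This is clear if $z$ is skipped or its walk has no mistake. If the walk has a mistake at $v$, then afterwards $v\in X_c\cap\operatorname{conv}(K_c\cup\{z\})$ for $c=g(z)$, so the third event occurs. Over the whole run, the three events occur at most $1$, $q\theta$ and $k$ times, respectively. Hence a node belongs to $P$ in at most $q\theta+k+1$ phases.

Group the phases into *epochs* according to the set of labels seen at Step 2. There are at most $k$ epochs. Fix one, and let $z^*$ be the first node whose true label is not in its set. If there is no such node, regard $z^*$ as coming after all nodes.

The true labeling gives a $0/1$ solution of the linear system on the unlabeled nodes before $z^*$, because no two nodes of $C_c$ can $c$-conflict. So these nodes belong to $P$ in every phase of the epoch. After $q\theta+k+1$ phases, they are all labeled. Then either the algorithm has finished, or $z^*$ is labeled by the end of the next Step 1 and a new epoch begins. ∎

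The next lemma is where unit lengths matter most.

**Lemma 13.** *Let $uv$ be an edge with $y(u)\ne y(v)$. Let $w\notin W(v,u)$ have the same label as $v$, and let $R$ be a geodesic from $w$ to $v$. Then $R\cap W(v,u)$ is a final segment of $R$ containing $v$, and $R\setminus W(v,u)\subseteq I(w,u)$.*

**Proof.** Clearly $v\in W(v,u)$. If $x\in R\cap W(v,u)$ and $x'$ comes after $x$ on $R$, then
$$d(x',u)\ge d(x,u)-d(x,x')>d(x,v)-d(x,x')=d(x',v).$$
This proves the first claim. Next, $W(u,v)$ avoids the cluster of $v$, so $d(w,v)\le d(w,u)$. For $x\in R\setminus W(v,u)$ we obtain
$$d(w,x)+d(x,u)\le d(w,x)+d(x,v)=d(w,v)\le d(w,u).\qquad∎$$

**Proof of Lemma 11.** Stop the run at any moment and fix a type $(c,j)$. Let $a$ and $b$ be the numbers of fresh and covered mistakes of this type. We show that $b\le a$. For a mistake $t$, write $z_t$ for its target and $u_tv_t$ for its edge.

Let $t$ be covered. Its target holds $\theta$ tokens of type $(c,j)$. They come from fresh mistakes in $\theta$ different earlier phases. For each such mistake $s$, choose a geodesic $R_{st}$ from $v_t$ to $v_s$.

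When walk $t$ begins, $v_t\notin X_c$ and $W(v_s,u_s)\subseteq X_c$. So Lemma 13 applies with $w=v_t$. It splits $R_{st}$ into a *head* $R_{st}\setminus W(v_s,u_s)$, which contains $v_t$, and a *tail* $R_{st}\cap W(v_s,u_s)$, which contains $v_s$. We determine when their nodes enter $X_c$.

*Every node of the head enters $X_c$ during walk $t$.* When this walk begins, $u_s\in K_c$ and $v_t\in I(r_c,z_t)$. By Lemma 13, the head then lies in $I(v_t,u_s)\subseteq\operatorname{conv}(K_c\cup\{z_t\})$, which avoids $X_c$. When the walk ends, the head lies in $\operatorname{conv}(K_j)\subseteq X_c$.

*Every node of the tail enters $X_c$ during the phase of $s$.* At Step 2 of that phase, $\{z_s,z_t\}$ was $c$-admissible, since $z_t$ received a token from $s$. The set $\operatorname{conv}(K_c\cup\{z_s,z_t\})$ at that time contains $v_s\in I(r_c,z_s)$ and $v_t\in I(r_c,z_t)$. So it contains $R_{st}$, and the tail avoided $X_c$ at Step 2. After walk $s$, the tail lies in $W(v_s,u_s)\subseteq X_c$.

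For each covered mistake $t$, let $H_t$ be the union of its heads. These $b$ sets are connected, and they are pairwise disjoint because they enter $X_c$ during different walks.

For each phase, take the union of the tails belonging to its fresh mistakes, and call the connected components of this union *pieces*. All tails of a mistake $s$ contain $v_s$, so there are at most $a$ pieces in total. Pieces are pairwise disjoint, because those of different phases enter $X_c$ at different times. For the same reason, $H_t$ is disjoint from the pieces of every phase other than its own. Finally, $H_t$ is adjacent to pieces from $\theta$ different earlier phases.

Color the phases red or blue, independently and uniformly. Keep the sets $H_t$ of the red phases and the pieces of the blue phases. The kept sets are connected and pairwise disjoint, so contracting them gives a minor of $G$. Its expected number of vertices is at most $(a+b)/2$. Its expected number of edges is at least $\theta b/4$. By the definition of $\rho$,
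$$\frac{\theta b}{4}\le\rho\,\frac{a+b}{2}.$$
With $\theta\ge4\rho$, this gives $b\le a$. Summing over the types proves the lemma. ∎

**Proof of Theorem 8.** Start TOKENWALK with $\theta=1$. As soon as the covered mistakes of the current run outnumber its fresh ones, discard all tokens, double $\theta$, and start a new run, keeping the observed labels. By Lemma 11, no doubling occurs once $\theta\ge4\rho$. Since $\rho\ge\frac12$, we always have $\theta<8\rho$.

Step 1 causes at most one mistake per phase. By Lemmas 9 and 10, a run with parameter $\theta$ makes at most
$$k(q\theta+k+1)(2kq+1)+1=O(k^2q^2\theta)$$
mistakes, where we used $q\ge k$. Summing over the values of $\theta$ gives
$$O(k^2q^2\rho)=O\big(k^4\rho\min\{k,\rho\}^2\big).$$

Every phase labels a node, so there are at most $n$ phases in all. Convex hulls and the sets $X_c$ are computable in polynomial time. Each phase solves at most $n$ linear systems with $0/1$ coefficients and $n^{O(k)}$ constraints. The running time is therefore $n^{O(k)}$. ∎
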